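\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ox}{\overline{\mathbf{x}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}
\title{Almost Sure Consensus under Tie-Specific Increasing Peer Pressure\\ on Unimodular Networks: Linear Growth is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study best-response opinion dynamics with innate beliefs when each tie of an undirected network carries its own nondecreasing peer pressure, which may depend on the opinions. We assume at most linear growth: the weight of a tie at time $k$, divided by $k$, is nonincreasing. Consider an ergodic unimodular network with beliefs and opinions in $[0,1]$, finite positive mean stubbornness and finite mean initial weighted degree. We prove that if all weights tend to infinity, then almost surely every opinion converges to the stubbornness-weighted mean belief. When initial weighted degrees are at most a constant times stubbornness, finite variance can replace boundedness. In that case the stubbornness-weighted mean number of swings of size $\epsilon$, counted along even times and along odd times, is $O(\epsilon^{-2})$, whatever the size and shape of the network. Neither the exponent of $\epsilon$ nor the order of the moment can be improved. Linear growth is also sharp: if ties may grow like $g(k)$, where $g(k)/k$ increases to infinity however slowly, then on the integer line every opinion can oscillate between $0$ and $1$ forever.
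\end{abstract}

\maketitle

\section{Introduction}
The averaging model of DeGroot \cite{DeGroot} was given innate beliefs by Friedkin and Johnsen \cite{FJ} and a game-theoretic reading by Bindel, Kleinberg and Oren \cite{BKO}. Semonsen, Griffin, Squicciarini and Rajtmajer \cite{SGSR} multiply all edge weights in this model by an increasing peer-pressure coefficient. They show that on a finite connected graph the equilibria tend to the stubbornness-weighted mean belief as the coefficient tends to infinity, and they argue that the opinions follow. The coefficient that they fit to survey data grows linearly in time.

That analysis concerns one coefficient on one fixed finite graph. In a society, different relationships intensify at different rates, possibly in response to the opinions expressed. Moreover, a limit theorem on a fixed graph says little about a large population, whose members might change their minds arbitrarily often before the limit is felt. We therefore give every tie its own pressure and ask whether individuals settle, uniformly in the size of the population. The natural setting is that of unimodular networks \cite{AL}. These include finite graphs, stationary lattice models, and local limits of finite graphs, such as those of preferential attachment graphs \cite{BBCS}.

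Call the pressure \emph{admissible} if, for each tie, the weight $w^{(k)}$ is nondecreasing and $w^{(k)}/k$ is nonincreasing. We show:
\begin{enumerate}
\item Admissible, unbounded pressure leads almost surely to consensus at the weighted mean belief. This holds on every ergodic unimodular network with beliefs and opinions in $[0,1]$, finite positive mean stubbornness and finite mean initial weighted degree. No independence is assumed (Theorem \ref{thm:main}).
\item If pressure is admissible and initial weighted degrees are at most a constant times stubbornness, then the largest future deviation of an agent and the number of her swings obey bounds in which the number of agents does not appear (Theorems \ref{thm:rate} and \ref{thm:swings}).
\item Convergence can fail for every agent if $k$ is replaced, in the definition of admissibility, by any $g(k)$ with $g(k)/k$ increasing to infinity (Theorem \ref{thm:super}).
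\item Under the conditions of item 2, finite variance suffices for almost sure convergence, while finite moments of all orders below two do not (Theorems \ref{thm:main} and \ref{thm:moment}).
\end{enumerate}

Time-varying Friedkin--Johnsen models on finite graphs were studied by Proskurnikov et al.\ \cite{PTCF}, and vanishing stubbornness with a fixed finite influence matrix by Ballotta et al.\ \cite{BVGY}. Chazelle \cite{Chazelle} bounds the total activity of averaging on arbitrarily changing undirected graphs, with bounds exponential in the number of agents. On infinite graphs, Elboim, Peres and Peretz \cite{EPP} prove almost sure convergence of edge averaging for i.i.d.\ opinions with a moment of order above four. Li and Park \cite{LP} and Moumeni \cite{Moumeni} settle recurrence and transience for random walks among increasing conductances. Those results concern the path of one walker, not the convergence of opinions.

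The closest analytic results concern the powers of a single reversible Markov operator. They are the maximal theorems of Stein and Rota \cite{Stein,Rota} and the jump inequality of Mirek, Stein and Zorin-Kranich \cite{MSZ}, which descends from martingale inequalities \cite{Lepingle,PX}. All of these hold in $L^p$ for every $p>1$. Our update operators neither commute nor share a reversing measure, and by item 4 the range $p<2$ is lost.

We borrow three devices. The two-step energy is due to Goles and Olivos \cite{GO}, and was used for majority dynamics on unimodular graphs in \cite{BCOTT}. The inequality for exchanging a truncated difference between two functions is standard for Dirichlet forms \cite{CG}. Our comparison path is the play operator of hysteresis theory \cite{KP}, run backward in time.

Section \ref{sec:model} sets up the model. Section \ref{sec:conv} proves convergence and Section \ref{sec:rate} makes it quantitative. Sections \ref{sec:super} and \ref{sec:var} contain the counterexamples, and Section \ref{sec:concl} lists open problems.

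\section{Problem Statement and Model}\label{sec:model}
Let $G$ be a connected, locally finite simple graph with at least two vertices. Its vertices are agents and its edges are ties. Agent $i$ has stubbornness $s_i\ge0$, innate belief $x_i^+\in\mathbb{R}$ and initial opinion $x_i^{(0)}\in\mathbb{R}$. At time $k\ge1$ the tie $ij$ has weight $w_{ij}^{(k)}=w_{ji}^{(k)}>0$. Non-adjacent pairs have weight zero, and $d_i^{(k)}=\sum_jw_{ij}^{(k)}$. All agents simultaneously minimize their stress $s_i(x-x_i^+)^2+\sum_jw_{ij}^{(k)}(x-x_j^{(k-1)})^2$ over $x$, so
\begin{equation}
x_i^{(k)}=\frac{s_ix_i^++\sum_jw_{ij}^{(k)}x_j^{(k-1)}}{s_i+d_i^{(k)}}.
\label{eq:update}
\end{equation}
The model of \cite{SGSR} is the case $w_{ij}^{(k)}=\rho^{(k)}w_{ij}$.

Some limit on growth is needed even in that case. Take two agents with unit stubbornness, equal beliefs and different initial opinions, joined by a tie of weight $\rho^{(k)}$. Then
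\begin{equation}
x_1^{(k)}-x_2^{(k)}=-\frac{\rho^{(k)}}{1+\rho^{(k)}}\left(x_1^{(k-1)}-x_2^{(k-1)}\right),
\label{eq:two}
\end{equation}
which does not tend to zero if $\rho^{(k)}=k^2$. Thus Theorem 8 of \cite{SGSR} requires a growth hypothesis. Ours is admissibility:
\begin{equation}
w_{ij}^{(k)}\le w_{ij}^{(k+1)}\le\left(1+\tfrac1k\right)w_{ij}^{(k)}.
\label{eq:adm}
\end{equation}
For example, each tie may follow its own nonnegative, increasing, concave function on $[0,\infty)$. The linear fit in \cite{SGSR} is admissible after a shift of the time origin.

A \emph{unimodular network} is a random $G$ with a root $o$, marked with the data above (including the whole weight sequences), that satisfies the mass transport principle
\begin{equation}
\EE\sum_jF(G,o,j)=\EE\sum_jF(G,j,o)
\label{eq:mtp}
\end{equation}
for all measurable, isomorphism-invariant $F\ge0$. It is \emph{ergodic} if every event that does not depend on the position of the root has probability $0$ or $1$. By Eq.~(\ref{eq:mtp}), a property that holds almost surely at the root holds almost surely at every agent. Local weak limits of finite networks with uniform roots are unimodular \cite{AL}. A fixed finite graph with a uniform root is unimodular and ergodic, and there $\EE$ is just the average over agents.

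We always assume $0<\EE s_o<\infty$, and we put
\begin{gather*}
\mu=\EE[s_ox_o^+]/\EE s_o,\\
\sigma^2=\max\left\{\EE s_o(x_o^+-\mu)^2,\ \EE s_o(x_o^{(0)}-\mu)^2\right\}.
\end{gather*}
We use two alternative hypotheses.
\begin{itemize}
\item[(H1)] $\mu$ and $\sigma$ are finite, and there is a constant $\kappa$ with $s_i+d_i^{(1)}\le\kappa s_i$ for all $i$.
\item[(H2)] Beliefs and initial opinions lie in $[0,1]$, and $\EE d_o^{(1)}<\infty$.
\end{itemize}
Under (H1), each agent gives her own belief a share of at least $1/\kappa$ in the first round. Under (H2), hubs and agents with no stubbornness are unrestricted apart from the finite mean.

\section{Convergence}\label{sec:conv}
We first bound the movement of individuals by the work that the pressure does on the system. We then show that admissible pressure does only a bounded amount of work. Up to Theorem \ref{thm:main} we assume (H1) and Eq.~(\ref{eq:adm}).

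Let $\mathcal{H}$ be the Hilbert space of measurable functions $f$ of the rooted network with $\EE s_of_o^2<\infty$, where $f_i$ is the value with the root moved to $i$. For a labeled finite graph, $\mathcal{H}=\mathbb{R}^n$. Let $\bS$ and $\bD_k$ be multiplication by $s_i$ and $d_i^{(k)}$, let $(\bA_kf)_i=\sum_jw_{ij}^{(k)}f_j$, and put $\bL_k=\bD_k-\bA_k$ and $\bM_k=\bS+\bD_k$. Write $\langle f,h\rangle=\EE f_oh_o$ and $\|f\|_{\mathbf{B}}^2=\langle f,\mathbf{B}f\rangle$. Our assumptions give the pointwise inequalities
\begin{equation}
\frac{\bM_{k+1}}{k+1}\le\frac{\bM_k}{k}\le\kappa\bS.
\label{eq:mass}
\end{equation}
By Eq.~(\ref{eq:mtp}), $\bA_k$ is symmetric, $|\langle f,\bA_kh\rangle|\le\|f\|_{\bD_k}\|h\|_{\bD_k}$, and
\[
\|f\|_{\bL_k}^2=\tfrac12\EE\sum_jw_{oj}^{(k)}(f_o-f_j)^2.
\]
Hence all these forms are bounded on $\mathcal{H}$, every $\bx^{(k)}$ lies in $\mathcal{H}$, and there is a unique equilibrium $\ox^{(k)}\in\mathcal{H}$ with
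\begin{equation}
(\bS+\bL_k)\ox^{(k)}=\bS\bx^+.
\label{eq:equil}
\end{equation}

For pairs $X=(f,f')$ and $Y=(h,h')$ in $\mathcal{H}^2$ define
\begin{align*}
[X,Y]&=\tfrac12\langle f,\bS h\rangle+\tfrac12\langle f',\bS h'\rangle,\\
E_k(X,Y)&=\tfrac12\EE\sum_jw_{oj}^{(k)}(f_o-f'_j)(h_o-h'_j).
\end{align*}
Write $|X|^2=[X,X]$ and $E_k(X)=E_k(X,X)$. We identify $f$ with $(f,f)$, so that $|f|=\|f\|_{\bS}$ and $E_k(f)=\|f\|_{\bL_k}^2$. The energy at time $k$ is
\[
\Psi_k(X)=|X-\bx^+|^2+E_k(X).
\]
It is nondecreasing in $k$, and its quadratic part is
\begin{equation}
|X|^2+E_k(X)=\tfrac12\|f\|_{\bM_k}^2+\tfrac12\|f'\|_{\bM_k}^2-\langle f,\bA_kf'\rangle.
\label{eq:quad}
\end{equation}
Its gradient in $f$ is $\bM_kf-\bS\bx^+-\bA_kf'$, and symmetrically in $f'$. Both gradients vanish at $\ox^{(k)}$. So, with $V_k=\Psi_k(\ox^{(k)})$,
\begin{equation}
\Psi_k(X)=V_k+|X-\ox^{(k)}|^2+E_k(X-\ox^{(k)}).
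\label{eq:expand}
\end{equation}
The minima $V_k$ are nondecreasing and $0\le V_k\le\Psi_k(\mu)\le\sigma^2$. Put $I_k=\lim_lV_l-V_k$, which decreases to zero. The first lemma is a case of monotone convergence for quadratic forms \cite{Simon}.

\begin{lemma}\label{lem:equil}
The equilibria converge in $\mathcal{H}$ to a limit $\bx^*$, with $\|\bx^*-\ox^{(k)}\|_{\bS}^2\le I_k$ and $\EE s_ox_o^*=\EE s_ox_o^+$. Almost surely, $x_i^*=x_j^*$ for every tie whose weight tends to infinity.
\end{lemma}
\begin{proof}
For $l\ge k$, Eq.~(\ref{eq:expand}) gives
\[
\|\ox^{(l)}-\ox^{(k)}\|_{\bS}^2\le\Psi_k(\ox^{(l)})-V_k\le V_l-V_k.
\]
This proves convergence and the bound. Pairing Eq.~(\ref{eq:equil}) with the constant $1$ gives the mean. Finally, $E_k(\ox^{(l)})\le V_l\le\sigma^2$ for $l\ge k$, so $E_k(\bx^*)\le\sigma^2$ for every $k$. Let $k\to\infty$ and use monotone convergence.
\end{proof}

For $k\ge1$, let $X^k$ be the pair formed by $\bx^{(k-1)}$ and $\bx^{(k)}$, with the even time listed first. By Eq.~(\ref{eq:update}), for $k\ge2$ the pair $X^k$ is obtained from $X^{k-1}$ by keeping the component $\bx^{(k-1)}$ and minimizing $\Psi_k$ over the other. Define
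\begin{gather*}
\gamma_k=\Psi_k(X^k)-V_k,\qquad\Delta_k=E_{k+1}-E_k,\\
B_k=\gamma_k+\sum_{l\ge k}\Delta_l(X^l).
\end{gather*}
Thus $B_k$ is the present excess energy plus all the work that the pressure will do later.

Let $N_\epsilon^{\mathrm{even}}(i)$ be the supremum of those $N$ for which there are even times $0\le k_1<l_1\le k_2<\dots\le k_N<l_N$ with $|x_i^{(l_r)}-x_i^{(k_r)}|\ge\epsilon$ for every $r$. Define $N_\epsilon^{\mathrm{odd}}(i)$ likewise. Their sum $N_\epsilon(i)$ is the number of \emph{swings} of Agent $i$.

\begin{lemma}\label{lem:move}
For all $k\ge1$ and $\epsilon>0$,
\begin{align}
\EE s_o\sup_{l\ge k}\left(x_o^{(l)}-\overline{x}_o^{(k)}\right)^2&\le4B_k,\label{eq:max}\\
\EE s_oN_\epsilon(o)&\le8B_1/\epsilon^2.\label{eq:jump}
\end{align}
\end{lemma}
\begin{proof}
Fix $T>k$ and a closed interval $J$ containing $0$. Let $\pi$ be the nearest-point projection onto $J$, applied at each agent to each component. Put $Y^T=X^T$ and, for $l=T,\dots,k+1$,
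\begin{gather*}
Q^l=\pi(Y^l-X^{l-1}),\qquad P^l=Y^l-X^{l-1}-Q^l,\\
Y^{l-1}=Y^l-P^l=X^{l-1}+Q^l.
\end{gather*}
Then $Y^l-X^l$ takes values in $J$ for every $l$. Hence $P^l$ vanishes in the component that is kept at step $l$. Since $X^l$ minimizes over the other component,
\[
\Psi_l(X^{l-1}+P^l)\ge\Psi_l(X^l).
\]
Because $\Psi_l$ is quadratic,
\begin{multline*}
\Psi_l(Y^l-P^l)+\Psi_l(X^{l-1}+P^l)\\
=\Psi_l(Y^l)+\Psi_l(X^{l-1})-2[P^l,Q^l]-2E_l(P^l,Q^l).
\end{multline*}
The maps $z\mapsto\pi(z)$ and $z\mapsto z-\pi(z)$ are both nondecreasing, so every term of $E_l(P^l,Q^l)$ is nonnegative. Using also $\Psi_{l-1}\le\Psi_l$, we obtain
\begin{multline*}
\Psi_{l-1}(Y^{l-1})+2[P^l,Q^l]\\
\le\Psi_l(Y^l)+\Psi_l(X^{l-1})-\Psi_l(X^l).
\end{multline*}
Substitute $\Psi_l(X^{l-1})=\Psi_{l-1}(X^{l-1})+\Delta_{l-1}(X^{l-1})$ and sum over $l$. The terms at time $T$ cancel because $Y^T=X^T$. Subtracting $V_k$ and applying Eq.~(\ref{eq:expand}) to $Y^k$ leaves
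\begin{equation}
|Y^k-\ox^{(k)}|^2+2\sum_{l=k+1}^T[P^l,Q^l]\le B_k.
\label{eq:master}
\end{equation}

If $J=[0,\infty)$, then $[P^l,Q^l]=0$ and $Y^k$ is the componentwise maximum of $X^k,\dots,X^T$. If $J=(-\infty,0]$, the same holds with the minimum. Each $x_o^{(l)}$ with $k\le l\le T$ lies between the minimum and the maximum of its parity. So its squared distance from $\overline{x}_o^{(k)}$ is at most the sum of the squared distances of these four extremes. Adding the two instances of Eq.~(\ref{eq:master}) and letting $T\to\infty$ gives Eq.~(\ref{eq:max}).

Now take $k=1$ and $J=[-\epsilon/4,\epsilon/4]$. Then $\pi(z)(z-\pi(z))=(\epsilon/4)|z-\pi(z)|$. Let $v_o$ be the sum of the total variations of the two components of $(Y^l)_{1\le l\le T}$ at the root. Eq.~(\ref{eq:master}) gives $(\epsilon/4)\EE s_ov_o\le B_1$. Since $Y^l$ stays within $\epsilon/4$ of $X^l$, each swing completed by time $T$ contributes at least $\epsilon/2$ to $v_o$. Letting $T\to\infty$ gives Eq.~(\ref{eq:jump}).
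\end{proof}

Apart from integrability, Lemma \ref{lem:move} used only that the weights increase. The upper bound in Eq.~(\ref{eq:adm}) enters now, through Eq.~(\ref{eq:mass}) and the inequality of quadratic forms $0\le\Delta_l\le E_l/l$. Put
\[
F_l=\|\bx^{(l)}-\ox^{(l)}\|_{\bM_l}^2/l.
\]

\begin{lemma}\label{lem:work}
We have $F_1+2\gamma_1\le4\kappa\sigma^2$. For $l\ge2$,
\begin{equation}
F_l+\gamma_l/l\le F_{l-1}+\kappa^2(V_l-V_{l-1}),
\label{eq:track}
\end{equation}
and for $l\ge1$,
\begin{equation}
\Delta_l(X^l)\le4(V_{l+1}-V_l)+2\gamma_l/l.
\label{eq:work}
\end{equation}
\end{lemma}
\begin{proof}
Let $a=\bx^{(l)}-\ox^{(l)}$ and $b=\bx^{(l-1)}-\ox^{(l)}$. Then $\bM_la=\bA_lb$, so Eqs.~(\ref{eq:quad}) and (\ref{eq:expand}) give
\begin{equation}
2\gamma_l=\|b\|_{\bM_l}^2-\|a\|_{\bM_l}^2,\qquad2\gamma_l\ge\|a\|_{\bS}^2+\|b\|_{\bS}^2.
\label{eq:gap}
\end{equation}
Eq.~(\ref{eq:expand}) with $X=\mu$ shows $\|\ox^{(1)}-\mu\|_{\bS}\le\sigma$. So $\|b\|_{\bS}\le2\sigma$ when $l=1$, and the first claim follows.

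For $l\ge2$ let $q=\ox^{(l-1)}-\ox^{(l)}$. By Eq.~(\ref{eq:equil}), $(\bS+\bL_{l-1})q=(\bL_l-\bL_{l-1})\ox^{(l)}$. Pairing with $q$ gives
\[
\|q\|_{\bS}^2+E_{l-1}(q)\le(l-1)\Delta_{l-1}(q)+\frac{\Delta_{l-1}(\ox^{(l)})}{4(l-1)}.
\]
The first term on the right is at most $E_{l-1}(q)$. Also $\Delta_{l-1}(\ox^{(l)})=V_l-\Psi_{l-1}(\ox^{(l)})\le V_l-V_{l-1}$. Hence
\begin{equation}
2l\|q\|_{\bS}^2\le V_l-V_{l-1}.
\label{eq:drift}
\end{equation}
Next, $b-q=\bx^{(l-1)}-\ox^{(l-1)}$ and $\|b\|_{\bM_l}^2\le\|b-q\|_{\bM_l}^2+2\langle b,\bM_lq\rangle$. Divide by $l$ and use Eqs.~(\ref{eq:mass}) and (\ref{eq:gap}):
\begin{align*}
F_l+2\gamma_l/l&\le F_{l-1}+2\kappa\|b\|_{\bS}\|q\|_{\bS}\\
&\le F_{l-1}+\|b\|_{\bS}^2/(2l)+2l\kappa^2\|q\|_{\bS}^2.
\end{align*}
Since $\|b\|_{\bS}^2\le2\gamma_l$, Eq.~(\ref{eq:drift}) now gives Eq.~(\ref{eq:track}).

Finally, by Eq.~(\ref{eq:expand}) and $\Delta_l\le E_l$,
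\begin{align*}
V_{l+1}-V_l&=\Psi_l(\ox^{(l+1)})-V_l+\Delta_l(\ox^{(l+1)})\\
&\ge\Delta_l(\ox^{(l+1)}-\ox^{(l)})+\Delta_l(\ox^{(l+1)})\\
&\ge\tfrac12\Delta_l(\ox^{(l)}).
\end{align*}
Moreover $\Delta_l(X^l-\ox^{(l)})\le E_l(X^l-\ox^{(l)})/l\le\gamma_l/l$. Eq.~(\ref{eq:work}) follows from $\Delta_l(X^l)\le2\Delta_l(\ox^{(l)})+2\Delta_l(X^l-\ox^{(l)})$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a unimodular network with $0<\EE s_o<\infty$ and admissible pressure, satisfying (H1) or (H2). Almost surely, $x_i^{(k)}$ converges for every agent with $s_i>0$.

If, in addition, the network is ergodic and the ties whose weights tend to infinity almost surely form a connected spanning subgraph, then almost surely
\[
\lim_{k\to\infty}x_i^{(k)}=\frac{\EE[s_ox_o^+]}{\EE s_o}\quad\text{for every agent }i.
\]
\end{theorem}
\begin{proof}
Assume (H1). Summing Eq.~(\ref{eq:track}) shows $\sum_l\gamma_l/l<\infty$. Hence $\liminf\gamma_l=0$, and $\sum_l\Delta_l(X^l)<\infty$ by Eq.~(\ref{eq:work}). Therefore $\liminf B_k=0$. Lemmas \ref{lem:equil} and \ref{lem:move} give
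\begin{equation}
\EE s_o\sup_{l\ge k}\left(x_o^{(l)}-x_o^*\right)^2\le8B_k+2I_k.
\label{eq:tail}
\end{equation}
The supremum decreases with $k$, so it tends to zero almost surely. Under the additional assumptions, Lemma \ref{lem:equil} shows that $\bx^*$ does not depend on the root. It is then constant by ergodicity, and the constant is $\mu$.

Assume (H2), so that all opinions remain in $[0,1]$. Fix $\eta>0$. For $c\in\{0,1\}$, let $\mathbf{y}^{c,(k)}$ be the process with the same weights and initial opinions, but with stubbornness and beliefs
\[
s_i'=s_i+\eta d_i^{(1)},\qquad u_i^c=\left(s_ix_i^++\eta d_i^{(1)}c\right)/s_i'.
\]
We claim that $y_i^{0,(k)}\le x_i^{(k)}\le y_i^{1,(k)}$. If the upper bound holds at time $k-1$, then
\[
y_i^{1,(k)}\ge\frac{(s_i+d_i^{(k)})x_i^{(k)}+\eta d_i^{(1)}}{s_i+d_i^{(k)}+\eta d_i^{(1)}}\ge x_i^{(k)},
\]
because $x_i^{(k)}\le1$. The lower bound is proved in the same way.

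Both new processes have $0<\EE s_o'<\infty$ and satisfy (H1) with $\kappa=1+1/\eta$. They therefore converge almost surely, to limits $z^c$ with $\EE s_o'z_o^c=\EE s_o'u_o^c$. Consequently
\begin{multline*}
\EE s_o\left(\limsup_kx_o^{(k)}-\liminf_kx_o^{(k)}\right)\\
\le\EE s_o'(z_o^1-z_o^0)=\eta\,\EE d_o^{(1)}.
\end{multline*}
Letting $\eta\to0$ proves the first claim. Under the additional assumptions, $z^c$ is the constant
\[
\frac{\EE s_ox_o^++\eta c\,\EE d_o^{(1)}}{\EE s_o+\eta\,\EE d_o^{(1)}},
\]
which tends to $\mu$ as $\eta\to0$ for both values of $c$.
\end{proof}

The weights need not be independent of anything, so the theorem covers networks that evolve with the opinions. For example, fix a measurable $\phi:[0,\infty)\to[0,1]$ and let
\[
w_{ij}^{(k+1)}=w_{ij}^{(k)}\left(1+\tfrac1k\phi\left(|x_i^{(k)}-x_j^{(k)}|\right)\right).
\]
These weights are computed from the initial data without reference to the root, which preserves unimodularity and ergodicity. Under (H1) or (H2), all agents with $s_i>0$ converge for every such $\phi$, including the bounded-confidence choice $\phi=\mathbf{1}_{[0,r]}$. If $\inf\phi>0$, all weights tend to infinity and an ergodic network reaches consensus at $\mu$.

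\section{Convergence Rate}\label{sec:rate}
The static quantity $I_j$ controls the whole future of the individual opinions, up to a lag that decays polynomially.

\begin{theorem}\label{thm:rate}
Assume (H1) and admissible pressure. For $1\le j\le k$,
\begin{multline*}
\EE s_o\sup_{l\ge2k}\left(x_o^{(l)}-x_o^*\right)^2\\
\le160\kappa^2\left[I_j+\sigma^2\left(\frac{j+1}{k+1}\right)^{1/(2\kappa)}\right].
\end{multline*}
\end{theorem}
\begin{proof}
Put $\beta=((j+1)/(k+1))^{1/(2\kappa)}$ and $\Gamma=\sum_{l>k}\gamma_l/l$. Lemma \ref{lem:work} gives $F_j\le5\kappa^2\sigma^2$. By Eqs.~(\ref{eq:mass}) and (\ref{eq:gap}), $\gamma_l\ge F_l/(2\kappa)$. Since $1+1/(2\kappa l)\ge(1+1/l)^{1/(2\kappa)}$, iterating Eq.~(\ref{eq:track}) gives $F_k\le\beta F_j+\kappa^2(V_k-V_j)$. Summing Eq.~(\ref{eq:track}) over $l>k$ then gives
\[
\Gamma\le F_k+\kappa^2I_k\le5\kappa^2\sigma^2\beta+\kappa^2I_j.
\]
As $\sum_{k<l\le2k}1/l\ge1/2$, some $r\in(k,2k]$ has $\gamma_r\le2\Gamma$. By Eq.~(\ref{eq:work}), $B_r\le4\Gamma+4I_k$. Eq.~(\ref{eq:tail}) at time $r$ bounds the left side of the theorem by $32\Gamma+34I_k$, which suffices.
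\end{proof}

Eq.~(\ref{eq:equil}) gives $V_j=\|\bx^+-\mu\|_{\bS}^2-\langle\bx^+-\mu,\bS(\ox^{(j)}-\mu)\rangle$. So when $\bx^*=\mu$,
\begin{equation}
I_j=\langle\bx^+-\mu,\bS(\ox^{(j)}-\mu)\rangle.
\label{eq:index}
\end{equation}
For unit stubbornness this is the polarization--disagreement index of \cite{MMT}, per agent. For uncorrelated beliefs it can be bounded with no information about the graph.

\begin{corollary}\label{cor:finite}
Let $G$ be any connected graph on $n\ge2$ vertices, with $s_i=1$ and $1+d_i^{(1)}\le\kappa$. Let the beliefs be uncorrelated random variables in $[0,1]$ with a common mean, let $\mu$ be their average, and let the initial opinions lie in $[0,1]$. Suppose that the pressure, which may depend on the beliefs, is admissible and that every tie has weight at least $\rho^{(k)}$, for a deterministic positive sequence $\rho^{(k)}\to\infty$. Then for $1\le j\le k$ the expected value of $\frac1n\sum_i\sup_{l\ge2k}(x_i^{(l)}-\mu)^2$ is at most
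\[
160\kappa^2\left[\frac{1}{\sqrt{\rho^{(j)}}}+\left(\frac{j+1}{k+1}\right)^{1/(2\kappa)}\right].
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:rate} to each realization, with $\bx^*=\mu$ and $\sigma\le1$. Let $\rho=\rho^{(j)}$, let $\bL$ be the unweighted Laplacian, and put $\mathbf{R}=(\bI+\rho\bL)^{-1}-\frac1n\mathbf{1}\mathbf{1}^T$. Since $\bL_j\ge\rho\bL$, Eq.~(\ref{eq:index}) gives $I_j\le\frac1n(\bx^+)^T\mathbf{R}\bx^+$. Now $\mathbf{R}\mathbf{1}=0$ and each belief has variance at most $1/4$. So it is enough to show that each diagonal entry $a=\mathbf{R}_{ii}$ is at most $3/\sqrt\rho$.

The vector $h=(\bI+\rho\bL)^{-1}\mathbf{e}_i$ is a probability vector, and $\rho h^T\bL h=h_i-h^Th\le h_i-1/n=a$. Let $\ell=\min\{n,\lceil\sqrt\rho\rceil\}$. At least $\ell$ vertices lie within distance $\ell-1$ of $i$, and $h\le1/\ell$ at one of them. Also $h_i-1/\ell\ge a-1/\sqrt\rho$. The Cauchy--Schwarz inequality along a shortest path to that vertex gives
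\[
(a-1/\sqrt\rho)_+^2\le(\ell-1)h^T\bL h\le a/\sqrt\rho.
\]
This forces $a\sqrt\rho<3$.
\end{proof}

In this setting, all but an expected fraction $\epsilon$ of the agents stay within $\epsilon$ of the consensus forever after a time that depends only on $\epsilon$, $\kappa$ and $(\rho^{(k)})$. For arbitrary beliefs there is no such time, since information travels only one edge per step. The amount of movement is nevertheless bounded.

\begin{theorem}\label{thm:swings}
Assume (H1) and admissible pressure. For every $\epsilon>0$,
\[
\EE s_oN_\epsilon(o)\le112\,\kappa^2\sigma^2/\epsilon^2.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:work},
\[
B_1\le3\gamma_1+4\sigma^2+2(F_1+\kappa^2\sigma^2)\le14\kappa^2\sigma^2.
\]
Apply Eq.~(\ref{eq:jump}).
\end{proof}

Even and odd times must be counted separately. In Eq.~(\ref{eq:two}) with $\rho^{(k)}=3k$, the difference alternates in sign and has size of order $k^{-1/3}$. So the number of single steps of size at least $\epsilon$ is of order $\epsilon^{-3}$.

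\section{Superlinear Peer Pressure}\label{sec:super}
If ties may grow faster than linearly, two agents can hold each other in place long enough to convert a much larger group. We arrange infinitely many such pairs, with alternating beliefs.

\begin{theorem}\label{thm:super}
Let $g(1)=1$ and let $g(k)/k$ be nondecreasing and unbounded. There is a stationary ergodic network on $\mathbb{Z}$ with $s_i=1$, $x_i^{(0)}=x_i^+\in\{0,1\}$ and initial weights at most $1$, with the following properties. Each weight sequence $w^{(k)}$ is nondecreasing and unbounded, $w^{(k)}/g(k)$ is nonincreasing, and almost surely every agent satisfies
\[
\liminf_kx_i^{(k)}=0,\qquad\limsup_kx_i^{(k)}=1.
\]
\end{theorem}
\begin{proof}
Let $\omega$ be a uniformly distributed $2$-adic integer. Agents $i$ and $i+1$ form a \emph{pair of level} $m\ge0$ if $i+\omega\equiv2^{m+1}\pmod{2^{m+2}}$. Almost surely the pairs partition $\mathbb{Z}$. The pattern is stationary and ergodic, since $\omega\mapsto\omega+1$ is ergodic.

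Both members of a level-$m$ pair have belief $b_m=m\bmod2$. The tie between them is an \emph{inner tie} of level $m$. A tie between two pairs is a \emph{link}, and its level is the larger of their levels. On each side of a pair of level $m\ge1$ lies a \emph{wing} of $2^m-1$ pairs of lower level, followed by a pair of higher level. Every agent of level below $m$ lies in a wing of a level-$m$ pair.

Set $t_0=1$ and give the inner ties of level $0$ weight $1$ at time $1$. Let $m\ge1$, and suppose that ties of level below $m$, which we call old, have been given weights up to time $t_{m-1}$. These weights depend only on the level and the type of the tie. Choose three numbers in turn.
\begin{enumerate}
\item Choose $\tau\ge1$ so that simple random walk on the path formed by a wing and the adjacent level-$m$ agent hits that agent within $\tau$ steps with probability at least $1-1/m$, from every start.
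\item Choose $K\ge2m\tau$, larger than all old weights at time $t_{m-1}$.
\item Choose an integer $r\ge\max\{\tau,Kt_{m-1}\}$ so large that $w^{(t_{m-1})}r/t_{m-1}\ge K$ for all old ties, and
\begin{equation}
\frac Kr\sum_{k=1}^{2r}\frac{k}{g(k)}\le\frac1m.
\label{eq:cesaro}
\end{equation}
This is possible because $k/g(k)\to0$.
\end{enumerate}
Put $t_m=r+\tau$. For $t_{m-1}<k\le t_m$, give each old tie weight $\min\{K,w^{(t_{m-1})}k/t_{m-1}\}$. For $1\le k\le t_m$, give the inner ties of level $m$ weight $g(k)$ and the links of level $m$ weight $K\min\{1,k/r\}$.

Every ratio $w^{(k+1)}/w^{(k)}$ lies between $1$ and $g(k+1)/g(k)$, and every weight tends to infinity. A link of level $m$ has weight at most $1$ up to time $t_{m-1}$.

Fix $m$ and let $z_i^{(k)}=|x_i^{(k)}-b_m|\le1$. The maximum of $z_i^{(k)}$ over a level-$m$ pair starts at $0$. At step $k\le t_m$ it grows by at most the ratio of the link weight to the inner weight, which is at most $Kk/(rg(k))$. By Eq.~(\ref{eq:cesaro}) it is at most $1/m$ up to time $t_m$.

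For $r<k\le t_m$, all ties of the path in step 1 have weight $K$. The other influences on a wing agent are her belief and at most one link of higher level, with total weight at most $2$. So $z_i^{(k)}$ is at most $2/K$ plus the average of $z^{(k-1)}$ over her neighbors in the path. Iterating this along the random walk, stopped at the level-$m$ agent, gives
\[
z_i^{(t_m)}\le\frac{2\tau}K+\frac1m+\frac1m\le\frac3m.
\]
For each agent this holds for all large $m$, and $b_m$ alternates between $0$ and $1$.
\end{proof}

At time $t_m$ the estimate covers all but a fraction $2^{-m}$ of the agents, so the mean opinion oscillates as well. The construction also shows that $\EE d_o^{(1)}<\infty$ cannot be dropped from (H2). Give the inner ties of level $m$ weight $2mKk$ instead of $g(k)$. The pair again moves by at most $1/m$, so the oscillation persists, but now every tie is admissible.

\section{The Role of the Variance}\label{sec:var}
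Admissible pressure can follow any increasing list of equilibria. This reduces the remaining examples to static computations.

\begin{lemma}\label{lem:follow}
On a finite graph with all $s_i>0$, let weights be given up to time $t$, and let $w^{(t)}\le w_1\le\dots\le w_r$ be weight vectors. The weights can be continued admissibly so that the opinions come arbitrarily close to the equilibria of $w_1,\dots,w_r$, in this order and at even times.
\end{lemma}
\begin{proof}
The rule $w^{(k+1)}=\min\{w_1,(1+1/k)w^{(k)}\}$ reaches $w_1$ in finitely many steps. The update is then a fixed contraction in the maximum norm. Wait long enough, and repeat with $w_2,\dots,w_r$.
\end{proof}

We use two elementary facts about equilibria on a finite graph with all $s_i>0$. They are continuous in the weights, including at weight zero. Also, when the weights of a set of ties tend to infinity, they converge to the equilibrium of the graph with those ties contracted, where merged agents add their values of $s_i$ and of $s_ix_i^+$. The second fact is the convergence of quadratically penalized minimizers to the constrained minimizer.

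\begin{proposition}\label{prop:eps}
Let $\epsilon=1/(4a)$ with $a$ a positive integer. There is a finite path with $s_i=1$, $\kappa=2$, $x_i^{(0)}=x_i^+\in[0,1]$ and admissible pressure for which $\EE N_\epsilon(o)\ge1/(32\epsilon^2)$.
\end{proposition}
\begin{proof}
Let $Z_j$ be the symmetric walk with steps $\pm2\epsilon$, started at $1/2$ and absorbed at $0$ and $1$. Its expected duration is $a^2$. Choose $r$ so that it makes at least $a^2/2$ moves by time $r$ on average. Place the sign sequences of length $r$ on a path in lexicographic order, and give each the belief $Z_r$.

Make the ties between agents that share their first $j$ signs very strong, and all others very weak. By the martingale property, the equilibrium is then close to $Z_j$. These weight vectors increase as $j$ runs from $r$ down to $0$. By Lemma \ref{lem:follow}, the opinions can be made to pass within $\epsilon/2$ of $Z_r,\dots,Z_0$ at even times. Each move of the walk then yields a swing.
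\end{proof}

\begin{theorem}\label{thm:moment}
There is a unimodular tree of maximum degree $3$ with $0<\EE s_o<\infty$, $d_i^{(1)}\le s_i$, $x_i^{(0)}=x_i^+\ge0$ and admissible weights tending to infinity, such that $\EE s_o(x_o^+)^p<\infty$ for every $0<p<2$, but almost surely $\limsup_kx_i^{(k)}=\infty$ for every agent.
\end{theorem}
\begin{proof}
We build finite trees $T_m$, each with a distinguished agent called its head. The tree $T_0$ is one agent with stubbornness $1$ and belief $0$.

For $m\ge1$, let $N=2^m$ and write the total stubbornness of $T_{m-1}$ as $cN$. Take a new path $v_0,\dots,v_N$ and, for $1\le i\le N$, link $v_i$ to the head of its own copy of $T_{m-1}$. The result is $T_m$, with head $v_0$. Give $v_0$ stubbornness $c$ and belief $U=15mN$. Give the other $v_i$ stubbornness $c/N$ and belief $0$.

\emph{Equilibria.} Fix $1\le j\le N$. Give the path ties weight $4cN$, contract the ties inside the copies and the links at $v_j,\dots,v_N$, and delete the other links. Replace the beliefs in the copies by $0$, which can only lower the equilibrium. Let $y_i\ge0$ be the resulting equilibrium at $v_i$, and $\hat s_i$ the stubbornness there after contraction. Summing the equilibrium equations gives
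\[
\sum_{l\ge0}\hat s_ly_l=cU,\qquad4cN(y_{i-1}-y_i)=\sum_{l\ge i}\hat s_ly_l
\]
for $1\le i\le N$. Hence $0\le y_{i-1}-y_i\le U/(4N)$, and so $y_i\le y_j+U/4$ for every $i$. For $i>j$ we have $\hat s_i\ge cN$, so $y_i\le\frac45y_{i-1}$. The path itself has total stubbornness $2c$. Therefore
\[
U\le2(y_j+U/4)+5Ny_j,
\]
which gives $y_j\ge U/(14N)>m$. This is the opinion of the whole $j$th copy.

\emph{Schedule.} Set $t_0=1$ and suppose that the weights in $T_{m-1}$ are defined up to time $t_{m-1}$. They will be the same in all copies. Replace contraction by a large weight $K\ge m$ exceeding all those weights, and deletion by a small weight $\eta>0$. Choose $K$ and then $\eta$ so that, for each $j$, the equilibrium still exceeds $m$ throughout the $j$th copy. Keep all new ties at weight $\eta$ up to time $t_{m-1}$, with $\eta$ at most a third of every stubbornness in $T_m$.

The $N$ weight vectors increase as $j$ runs from $N$ down to $1$. Lemma \ref{lem:follow} continues the weights to a time $t_m$ by which, in the isolated tree $T_m$, every agent in every copy has held an opinion above $m$.

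These are finitely many strict inequalities. They persist if the head of $T_m$ is tied, with a sufficiently small constant weight, to an outside opinion $0$. By monotonicity they also persist for arbitrary nonnegative outside opinions. At stage $m+1$ we take $\eta$ small enough for this too. The induction defines admissible weights that tend to infinity, with $d_i^{(1)}\le s_i$.

\emph{Limit.} The new path is a fraction at most $2/|T_{m-1}|$ of $T_m$, and these fractions are summable. So a uniform root in $T_M$ lies in a copy of $T_m$ with probability tending to $1$ as $m\to\infty$, uniformly in $M\ge m$. Each copy is attached by one tie and degrees are at most $3$, so the same holds for a ball of any fixed radius around the root. The laws of the marked balls therefore converge in total variation, and the limit is a unimodular tree.

The event that the root exceeds $m$ by time $t_m$ depends on a ball of finite radius. In the limit tree its probability tends to $1$ as $m\to\infty$. Thus opinions are almost surely unbounded.

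The mean stubbornness in $T_m$ is at most $C=\prod_{l\ge1}(1+2\cdot4^{-l})$. From $T_{m-1}$ to $T_m$, the mean of $s_i(x_i^+)^p$ increases by at most $CU^p/N^2=C(15m)^p2^{m(p-2)}$. This is summable for $p<2$, and Fatou's lemma carries both bounds to the limit.
\end{proof}

\section{Conclusion}\label{sec:concl}
The consensus predicted in \cite{SGSR} does not need a common pressure coefficient, a finite population, or ties that evolve independently of opinions. Under (H1) or (H2), it is reached almost surely by every member of an ergodic unimodular network, provided that each tie strengthens without bound and at most linearly in the sense of Eq.~(\ref{eq:adm}). Any unbounded increasing factor beyond linear growth allows the whole population to oscillate.

Symmetry of the ties cannot simply be removed. Take two agents with unit stubbornness and beliefs $0$ and $1$, who give each other weights $a$ and $b$ respectively. The equilibrium opinion of the first is $a/(1+a+b)$. Raising $a$ and $b$ in turn, as in Lemma \ref{lem:follow}, makes her opinion oscillate forever.

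Three questions remain open. We do not know whether Theorem \ref{thm:swings} holds, for bounded beliefs, with $\kappa$ replaced by a function of $\EE d_o^{(1)}/\EE s_o$. We do not know whether i.i.d.\ beliefs can replace unimodularity in Theorem \ref{thm:main} on infinite graphs, say with unit stubbornness and bounded initial degrees. Finally, our ties never weaken. It would be useful to know how much severing of ties, as proposed in \cite{SGSR}, is compatible with bounds that are independent of the size of the network.

\end{document}
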